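# Rank Lifting by Reflection and Counting Modulo Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently wide random hidden layer gives well-separated inputs linearly independent representations, so that a linear readout can fit any labels. Drago et al. (2026) quantified this for Gaussian weights and sign activations, using volume inequalities for spherical polytopes. Becchetti, Russo and Skorupinski (2026) later obtained a dimension-free bound from a coupling of nearby Gaussian vectors. Both proofs follow the growth of the rank one neuron at a time. We give a shorter proof that uses none of these tools. A linear dependence among sign vectors survives reduction modulo 3, so for $k$ inputs there are fewer than $3^k$ dependences to exclude. A reflection shows that one neuron violates any given dependence with probability at least $\theta/8$, where $\theta$ is the angular separation. Hence $n$ neurons fail to reach rank $k$ with probability at most $3^k e^{-n\theta/8}$. This implies the theorem of Drago et al. with its original constants.

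## 1 INTRODUCTION

Wide neural networks can fit arbitrary labels, and part of this ability is present before training begins. Random feature models and extreme learning machines depend on it: they sample a hidden layer, freeze it, and learn only a linear output (Rahimi and Recht, 2008; Huang et al., 2006). Such a model interpolates every real labeling of $k$ inputs exactly when their hidden representations are linearly independent.

Drago et al. (2026) asked how many neurons this *rank lifting* requires for Gaussian weights, sign activations and no bias. Their main result (Theorem 4.2 there) concerns $k$ vectors in $\mathbb{R}^d$ with pairwise angles in $[\theta,\pi-\theta]$. It states that the feature matrix $Y$ of a layer of width $n$ satisfies

$$\mathbb{P}(\operatorname{rank}(Y)=k)\ \ge\ 1-e^{-(2-\ln 3)k}\quad\text{whenever}\quad n\ge \frac{3k}{\alpha},\qquad \alpha=\frac{\theta}{2^k}\sqrt{\frac{2}{d\pi}}. \tag{1}$$

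A proof has two tasks. It must show that a random neuron has a fair chance of violating a fixed linear relation, and it must then rule out infinitely many relations at once. Both turn out to take only a few lines.

**Our contributions.** We give a self-contained proof of (1).

- Reduction modulo 3 leaves finitely many relations. A union bound then replaces the incremental construction and the concentration inequality used in the earlier proofs.
- For a fixed relation, we compare a weight vector with its mirror image. The only quantitative tool is the distribution function of one normal variable.
- The same argument shows that $n\ge 16k/\theta$ suffices in (1), which is within a factor 8 of what is necessary. The order $k/\theta$ is due to Becchetti et al. (2026); what we add is the simpler proof.

## 2 RELATED WORK

The capacity of threshold units with freely chosen weights is a classical subject (Cover, 1965; Baum, 1988). For random weights, Dirksen et al. (2022) study when two given classes become linearly separable. Rank lifting asks for all labelings at once.

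Drago et al. (2026) observed that a linear combination of sign features cannot vanish on both sides of a wall of the hyperplane arrangement defined by its nonzero terms. We also start from this observation. To turn it into a probability, they count the regions of the arrangement and bound their volumes, using a comparison theorem for spherical cones and an extremal inequality for the inradius. They then add neurons sequentially and apply a tail bound for sums of geometric variables.

The closest work, and the simplest earlier proof we know, is that of Becchetti et al. (2026). They show that width $\frac{8\pi}{\theta}\max\{k,4\log(1/\delta)\}$ gives full rank with probability at least $1-\delta$. They perturb a Gaussian weight by a small independent Gaussian vector, compute the probability of crossing one hyperplane, and bound the probability of crossing two. With a suitable perturbation size, exactly one hyperplane is crossed with probability at least $\theta/(2\pi)$. A neuron therefore violates a fixed relation with probability at least $\theta/(4\pi)$, and sequential exposure with a Chernoff bound finishes the proof. We share with them the principle of comparing two identically distributed weights that differ in one sign. Their theorem also covers ReLU and other homogeneous activations, which ours does not.

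Both of our ingredients have precedents. Splitting a Gaussian weight along one input, and using a union bound to keep the other signs fixed, is a familiar step in convergence proofs for wide ReLU networks (Li and Liang, 2018; Allen-Zhu et al., 2019; Oymak and Soltanolkotabi, 2019). Zou and Gu (2019) gain a factor $k$ in a gradient lower bound by using $k$ disjoint regions of this kind, and our events $E_i$ are a variant of their "gradient regions". Reduction modulo a prime is standard for discrete random matrices. In particular, Ferber et al. (2019, proof of Theorem 1.2) take a union bound over vectors modulo 3 for matrices with independent sign entries. Here the entries within a row may be strongly dependent. The reduction still applies because crossing a wall changes a relation by twice a coefficient, and 2 is invertible modulo 3.

None of the results cited above is used in our proof.

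## 3 PRELIMINARIES AND PROBLEM

**Problem definition.** Let $0<\theta\le\pi/2$. Nonzero vectors $x_1,\dots,x_k\in\mathbb{R}^d$ are *$\theta$-separated* if the angle $\theta_{ij}$ between $x_i$ and $x_j$ lies in $[\theta,\pi-\theta]$ for all $i\ne j$. This is the standing hypothesis of Drago et al. Both endpoints matter, since parallel or antiparallel inputs have proportional sign features.

Let $X=[x_1,\dots,x_k]$, let $W\in\mathbb{R}^{n\times d}$ have independent $\mathcal N(0,1)$ entries, and set

$$Y=\operatorname{sign}(WX)\in\{\pm1\}^{n\times k}.$$

We put $\operatorname{sign}(0)=1$, a choice that affects only a null event. Positive rescaling of the inputs leaves $Y$ unchanged, so we assume $\|x_i\|=1$. No relation between $d$ and $k$ is assumed.

**Gaussian facts.** We use two elementary facts.

**(G1)** Let $w\sim\mathcal N(0,I_d)$, and write $w=g_ix_i+h_i$ with $g_i=\langle w,x_i\rangle$ and $h_i\perp x_i$. Then $g_i$ is standard normal and independent of $h_i$, so the mirror image $R_iw=-g_ix_i+h_i$ has the same law as $w$. For $j\ne i$,

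$$\langle h_i,x_j\rangle=\langle w,\,x_j-\cos(\theta_{ij})\,x_i\rangle\sim\mathcal N(0,\sin^2\theta_{ij}).$$

**(G2)** For a standard normal $g$ and $t\ge0$, let $\Psi(t)=\mathbb{P}(|g|\le t)$. Since $\Psi$ is continuous, $\Psi(|g|)$ is uniform on $[0,1]$. Since $\Psi$ is concave and $\Psi(0)=0$, we have $\Psi(ct)\le c\,\Psi(t)$ for $c\ge1$.

## 4 RANK LIFTING

Let $\mathbb{F}_3$ be the field of integers modulo 3. For $u\in\mathbb{F}_3^k$ and $w\in\mathbb{R}^d$, define

$$F_u(w)=\sum_{i=1}^k u_i\operatorname{sign}\langle w,x_i\rangle\ \in\ \mathbb{F}_3 .$$

If $w_1,\dots,w_n$ are the rows of $W$, then the entries of $Yu$, computed modulo 3, are $F_u(w_1),\dots,F_u(w_n)$. We need one estimate about a single neuron, which is proved in Section 4.2.

**Lemma 4.1.** *Let $x_1,\dots,x_k$ be $\theta$-separated and let $w\sim\mathcal N(0,I_d)$. For every nonzero $u\in\mathbb{F}_3^k$,*

$$\mathbb{P}(F_u(w)\ne0)\ \ge\ \frac{\theta}{8}.$$

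The main result follows by counting.

**Theorem 4.2.** *Let $x_1,\dots,x_k$ be $\theta$-separated and let $Y=\operatorname{sign}(WX)$ be as above. For every $n\ge1$,*

$$\mathbb{P}(\operatorname{rank}(Y)=k)\ \ge\ 1-3^k e^{-n\theta/8}.$$

*In particular, this probability is at least $1-e^{-(2-\ln3)k}$ whenever $n\ge16k/\theta$, and (1) holds.*

*Proof.* Suppose $\operatorname{rank}(Y)<k$. As $Y$ has integer entries, its kernel contains a nonzero rational vector, and hence an integer vector whose entries have greatest common divisor 1. Reducing this vector modulo 3 gives a nonzero $u\in\mathbb{F}_3^k$ with

$$F_u(w_1)=\dots=F_u(w_n)=0.$$

For each fixed $u\ne0$, this has probability at most $(1-\theta/8)^n$, by Lemma 4.1 and the independence of the rows. There are fewer than $3^k$ choices of $u$, so

$$\mathbb{P}(\operatorname{rank}(Y)<k)\le 3^k(1-\theta/8)^n\le 3^ke^{-n\theta/8}.$$

For $n\ge16k/\theta$, the right side is at most $3^ke^{-2k}=e^{-(2-\ln3)k}$.

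Finally, (1) is trivial for $k=1$. If $k\ge2$, separation forces $d\ge2$, so $3k/\alpha\ge12\sqrt{\pi}\,k/\theta>16k/\theta$. □

### 4.1 Warm-up: two inputs

This example motivates the proof of Lemma 4.1 but is not needed for it. Take $k=2$ and $u=(1,-1)$. Then $F_u(w)\ne0$ exactly when $w$ gives the two inputs different signs. In the plane spanned by $x_1$ and $x_2$, this happens on two opposite sectors of opening $\theta_{12}$. By rotational invariance,

$$\mathbb{P}\big(\operatorname{sign}\langle w,x_1\rangle\ne\operatorname{sign}\langle w,x_2\rangle\big)=\frac{\theta_{12}}{\pi}. \tag{2}$$

One can get a lower bound without describing the sectors. If $w$ is much closer to $x_1^\perp$ than to $x_2^\perp$, reflecting it in $x_1^\perp$ changes the first sign and preserves the second. So $F_u$ is nonzero on half of these weights. This reasoning extends to any number of inputs.

### 4.2 Arbitrary number of inputs

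*Proof of Lemma 4.1.* Discard the inputs with $u_i=0$ and relabel the others $x_1,\dots,x_s$, where $s\ge1$. All indices below range over $1,\dots,s$. In the notation of (G1), define

$$E_i=\big\{\,|\langle h_i,x_j\rangle|>(1+\cos\theta)\,|g_i|\ \text{ for all } j\ne i\,\big\}.$$

*Step 1: reflection.* For $j\ne i$, the inner products of $w$ and $R_iw$ with $x_j$ are

$$\langle h_i,x_j\rangle\pm g_i\cos\theta_{ij},\qquad\text{where } |\cos\theta_{ij}|\le\cos\theta .$$

On $E_i$, both have the sign of $\langle h_i,x_j\rangle$, and both exceed $|g_i|$ in absolute value.

The second property says that $i$ is the unique index minimizing $|\langle w,x_j\rangle|$, so the events $E_i$ are disjoint. The first says that $R_i$ changes only the $i$-th sign. Thus, almost surely on $E_i$,

$$F_u(w)-F_u(R_iw)=\pm2u_i\ne0,$$

and at least one of $F_u(w)$ and $F_u(R_iw)$ is nonzero. Since $R_i$ preserves both $E_i$ and the law of $w$, it follows that $\mathbb{P}(E_i)\le2\,\mathbb{P}(E_i\cap\{F_u(w)\ne0\})$. Summing over the disjoint events gives

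$$\mathbb{P}(F_u(w)\ne0)\ \ge\ \frac12\sum_{i=1}^s\mathbb{P}(E_i). \tag{3}$$

*Step 2: the probability of $E_i$.* Condition on $g_i$, and put $U=\Psi(|g_i|)$. By (G1), the inequality indexed by $j$ in the definition of $E_i$ fails with conditional probability

$$\Psi\Big(\frac{1+\cos\theta}{\sin\theta_{ij}}\,|g_i|\Big)\ \le\ \Psi\Big(\frac{2}{\theta}\,|g_i|\Big)\ \le\ \frac{2U}{\theta}.$$

The first inequality uses $\sin\theta_{ij}\ge\sin\theta$ and $(1+\cos\theta)/\sin\theta=\cot(\theta/2)\le2/\theta$. The second is (G2) with $c=2/\theta>1$.

A union bound over $j$ gives $\mathbb{P}(E_i\mid g_i)\ge\max\{0,\,1-2sU/\theta\}$. As $U$ is uniform on $[0,1]$ and $\theta/(2s)<1$,

$$\mathbb{P}(E_i)\ \ge\ \int_0^{\theta/(2s)}\Big(1-\frac{2st}{\theta}\Big)\,dt\ =\ \frac{\theta}{4s}.$$

Substituting into (3) yields $\mathbb{P}(F_u(w)\ne0)\ge\theta/8$. □

This completes the proof of Theorem 4.2, and with it the proof of (1).

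### 4.3 Tightness

The two-input obstruction noted by Becchetti et al. (2026) shows that the short argument loses little. Suppose that some pair of inputs has angle exactly $\theta$ or $\pi-\theta$. By (2), the corresponding columns of $Y$ are proportional with probability at least

$$(1-\theta/\pi)^n\ge4^{-n\theta/\pi},$$

where we used $1-t\ge4^{-t}$ on $[0,1/2]$. The success probability in (1) therefore requires

$$n\ \ge\ \frac{\pi(2-\ln3)}{\ln4}\cdot\frac{k}{\theta}\ >\ \frac{2k}{\theta}.$$

So for every dataset with separation exactly $\theta$, the least width achieving that probability lies between $2k/\theta$ and $\lceil16k/\theta\rceil$.

## 5 DISCUSSION AND OUTLOOK

The proof simplifies each of the two tasks described in the introduction.

| | Violating one relation | Excluding all relations |
|---|---|---|
| Drago et al. (2026) | Region counts, cone comparison, inradius inequality | Sequential exposure, tail bound for geometric sums |
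| Becchetti et al. (2026), sign case | Auxiliary Gaussian at a tuned scale, single and double crossing estimates | Sequential exposure, Chernoff bound |
| This paper | Reflection, one-dimensional normal estimate | Union bound over $\mathbb{F}_3^k$ |

A random perturbation may cross several hyperplanes, so its analysis needs the joint behavior of two weights on two inputs. A reflection crosses the chosen hyperplane with certainty, and the other hyperplanes are handled one at a time. Likewise, sequential exposure serves to select one relation from a continuum at each step. Over $\mathbb{F}_3$, all relations can be listed in advance.

Nothing is lost quantitatively. By Theorem 4.2, width

$$n\ \ge\ \frac8\theta\Big(k\ln3+\ln\frac1\delta\Big)$$

gives full rank with probability at least $1-\delta$. This recovers the sign case of the exact rank theorem of Becchetti et al. with a smaller constant. Moreover, the proof of Lemma 4.1 uses only that $u_i\ne0$ implies $2u_i\ne0$, so the bound $\theta/8$ also holds for real coefficients.

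The counting step relies on the features being integers. It does not apply directly to ReLU, and it gives no useful bound on the smallest singular value of $Y$. Becchetti et al. treat both questions. Also, Section 4.3 establishes tightness when the failure probability is exponentially small in $k$. At constant failure probability, the experiments of Drago et al. suggest that the whole distribution of pairwise angles matters. One way to study this would be to estimate each term of the union bound $\sum_{u\ne0}\mathbb{P}(F_u(w)=0)^n$ from the angles within the support of $u$.
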